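# LOCALLY MINIMAX EMPIRICAL BAYES TESTS AND THEIR EXACT RATES OF CONVERGENCE IN CONTINUOUS EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The component problem is the linear loss two-action problem in a continuous exponential family. The carrier density $h$ need only be locally bounded above and below.

In Chapter 1 we construct one monotone empirical Bayes test that is locally minimax, up to a constant factor, at every prior $G$ whose Bayes test uses both actions. The neighborhoods have radius $n^{-1/2}$ in the Kolmogorov distance between marginals. The factor is an absolute constant when $h$ is continuous. No moment of $G$ is assumed, and the regret at each such prior is $O(n^{-1}\log^3 n)$.

In Chapter 2 we find the exact order of the local minimax regret at each such prior with compact support, for families with finite endpoints or exponential-power tails. In the Normal and scale exponential families it is $K_n^{3/2}/n$, where $K_n$ is the number of atoms needed to reproduce the marginal distribution to within $n^{-1/2}$. The order is $1/n$ exactly when the support is finite.

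## INTRODUCTION

Johns and Van Ryzin (1972) obtained rates for empirical Bayes tests built from kernel estimates. Yu (1970, Theorem 1.1) weakened the hypotheses of their 1967 report. He proved that the regret is $O(n^{-(r-1)\delta/(2r+1)})$ when $h^{(r)}$ exists and two integrability conditions, (C) and (D), hold with $0\le\delta\le2$. In his Normal and scale exponential examples the exponent is below $1/2$, and moments of the prior are required.

Van Houwelingen (1976) introduced monotone tests, and Karunamuni (1996) studied minimax rates over classes of priors. Li and Gupta (2002) reached $n^{-1}(\log n)^{3+\eta}$, for each $\eta>0$, in the general family. For the Normal family Liang (2000) reached $n^{-1}(\log n)^{3/2}$, and Gupta and Li (2001) showed this rate to be optimal over a class of priors. See also Pensky (2003) and, for the compound problem, Chen et al. (2025).

An optimal rate over a class is set by its hardest members. We ask instead for the best rate near each individual prior, and for one test that attains all these rates. The nearest results of this kind concern estimation. Zhang and Volgushev (2026) show that the nonparametric maximum likelihood estimator has parametric rates at finitely supported priors in Normal and Poisson mixtures; on its local adaptation see also arXiv:2612.29396. Cai and Low (2015) use a benchmark attached to each parameter value in convex regression.

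Chapter 1 gives the test. Theorem 1.1 shows that it does as well near $G$, up to a constant, as any test designed with knowledge of $G$. Corollary 1.1 replaces Yu's rate by $n^{-1}\log^3n$ without his conditions, removes the $\eta$ of Li and Gupta, and recovers Liang's rate.

Chapter 2 evaluates the rate. Theorem 2.1 gives matching upper and lower bounds at each compactly supported prior. In the Normal family, for example, every order $n^{-1}(\log n)^\gamma$ with $0\le\gamma<3/2$ is the exact order at some prior, and the same test attains all of them.

Two limitations should be noted. For priors without compact support, the exact order is identified as a modulus of continuity but is not given in closed form. Priors whose Bayes test is constant are treated under a mild extra condition on $h$, and no local minimax property is claimed for them.

### Notational Conventions.

The indicator of a statement is written $[\,\cdot\,]$. Throughout, $\epsilon=n^{-1/2}$. The letters $C,c$ denote positive constants that may change from line to line. Unless called absolute, they may depend on the family and on the fixed prior $G$. They never depend on $n$, on $k$ or on any other prior. The symbols $O$, $o$ and $\asymp$ follow the same rule.

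## CHAPTER 1. A LOCALLY MINIMAX TEST

### 1.1. Introduction.

Let $\theta\sim G$ and let $X$, given $\theta$, have Lebesgue density

$$f_\theta(x)=\beta(\theta)h(x)e^{\theta x},\qquad\theta\in\Omega,$$

where $\Omega$ is the natural parameter interval. Deciding $\theta>0$ costs $\theta^-$, and deciding $\theta\le0$ costs $\theta^+$. We take $0$ interior to $\Omega$ and $h=f_0$.

Yu's formulation has $e^{-\theta x}$ and a general boundary $\theta^*$ between the hypotheses. It reduces to ours on replacing $\theta$ by $\theta^*-\theta$ and $h$ by $f_{\theta^*}$. If $\theta^*$ is not interior, one action is always optimal.

We assume throughout:

**(A1)** $h$ vanishes off an open interval $\mathcal X$, and $h$ and $1/h$ are bounded on compact subsets of $\mathcal X$.

This holds under the hypotheses of Yu's Theorem 1.1. Put

$$d\nu_G=\beta\,dG,\qquad J_G(z)=\int e^{\theta z}\,d\nu_G(\theta).$$

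The marginal density is $f_G=hJ_G$, with distribution function $F_G$. The convex function $J_G$ is finite almost everywhere on $\mathcal X$, hence everywhere on $\mathcal X$. It is therefore analytic for $\operatorname{Re}z\in\mathcal X$, and $|J_G(z)|\le J_G(\operatorname{Re}z)$.

A test $\phi$ gives the probability of deciding $\theta>0$. The posterior mean is $J_G'/J_G$, so $\phi_G=[J_G'>0]$ is Bayes.

Call $G$ *two-sided* if $J_G'$ takes both signs on $\mathcal X$. Then $J_G''>0$, and $J_G'$ has a unique zero $t_G$. Every other prior belongs to $\mathcal G_+=\{G:J_G'\ge0\}$ or to $\mathcal G_-=\{G:J_G'\le0\}$.

Let $L(t)$ be the supremum over $\theta$ of the risk of $[x>t]$. For $t<t'$ in $\mathcal X$ and $\theta>0$,

$$\theta F_\theta(t)\le\frac{\theta e^{-\theta(t'-t)}}{1-F_0(t')}\le\frac1{(t'-t)(1-F_0(t'))}.\tag{1.1}$$

A symmetric bound holds for $\theta<0$. Thus $L$ is bounded on compact subsets of $\mathcal X$, and every prior has finite Bayes risk.

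### 1.2. A Local Standard for the Regret.

An empirical Bayes test $\phi$ depends on $x$ and on past observations $X_1,\dots,X_n$, i.i.d. with density $f_G$. Its regret, the excess over the Bayes risk, is

$$D_n(\phi,G)=\int|J_G'(x)|\;E_G|\phi(x)-\phi_G(x)|\;h(x)\,dx.\tag{1.2}$$

Write $d(G,H)=\|F_G-F_H\|_\infty$, and let $\mathcal B_n(G)$ consist of all priors $H$ on $\Omega$ with $d(G,H)\le\epsilon$. Our standard is

$$M_n(G)=\inf_\phi\ \sup_{H\in\mathcal B_n(G)}D_n(\phi,H).$$

The tests in this infimum may depend on $G$.

Let $\Lambda(H_1,H_2)=\int(f_{H_1}-f_{H_2})^2/(f_{H_1}+f_{H_2})$, which is jointly convex in the two priors. For two-sided $G$ define

$$\omega_n(G)=\sup\{J_{H_1}'(t_G)-J_{H_2}'(t_G):\ H_1,H_2\in\mathcal B_n(G),\ \Lambda(H_1,H_2)\le1/n\}.\tag{1.3}$$

The pair $(H,G)$ is admissible in (1.3) whenever

$$|dH/dG-1|\le\tfrac12\quad\text{and}\quad\int(f_H-f_G)^2/f_G\le1/n.\tag{1.4}$$

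In particular, (1.4) holds for

$$dH=\{1+\tfrac\epsilon2([\theta>0]-G(\theta>0))\}\,dG.\tag{1.5}$$

For this prior $J_H'(t_G)=\frac\epsilon2\int\theta^+e^{\theta t_G}d\nu_G$. Hence $\omega_n(G)\ge c\epsilon$.

### 1.3. Some Useful Results.

**Lemma 1.1.** Let $0<r\le1$ and $h\ge\eta>0$ on $[x-4r,x+4r]$. For all priors $G,H$:

(a) $|J_G(z)|\le1/(2r\eta)$ when $|\operatorname{Re}z-x|\le3r$.

(b) If $0<\delta\le1$ and $d(G,H)\le\delta$, then, with $C$ absolute,
$$|J_G^{(j)}(x)-J_H^{(j)}(x)|\le Cr^{-4}\eta^{-2}\,\delta\log^7(e/\delta),\qquad j=0,1,2.$$

*Proof.* For $|y-x|\le3r$, convexity gives $J_G(y)\le(2r)^{-1}\int_{y-r}^{y+r}J_G\le1/(2r\eta)$. This proves (a).

Put $\Delta=J_G-J_H$ and $M=1/(r\eta)\ge8$. Let $P$ be the Taylor polynomial of $\Delta$ at $x$ of degree $l=\lceil2\log(e/\delta)\rceil$. By (a) and Cauchy's estimates, $|\Delta-P|\le M3^{-l}\le M\delta$ on $[x-r,x+r]$. Hence $|\int_IPh|\le2\delta+M\delta\le2M\delta$ for each subinterval $I$. Since $P$ changes sign at most $l$ times,
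$$\int_{x-r}^{x+r}|P|\le2(l+1)M\delta/\eta.$$
Markov's inequality on this interval states that $\|Q'\|_\infty\le(\deg Q)^2\|Q\|_\infty/r$ for polynomials $Q$. Applying it $j+1$ times to $\int_x^yP$ gives (b). ∎

It follows that $\omega_n(G)$ is finite and that $\mathcal G_+$ and $\mathcal G_-$ are $d$-closed.

Fix a two-sided $G$, and write
$$t=t_G,\qquad v=J_G''(t),\qquad\underline h=\liminf_{x\to t}h(x),\qquad\bar h=\limsup_{x\to t}h(x).$$
By Lemma 1.1, for large $n$ every $H$ with $d(H,G)\le3n^{-3/8}$ is two-sided. Uniformly in such $H$ and in $x$ near $t$,

$$\begin{gathered}t_H-t=O(n^{-1/3}),\qquad J_H''(x)=v+O(n^{-1/3}+|x-t|),\\ J_H'(x)=(x-t_H)\{v+O(n^{-1/3}+|x-t|)\}.\end{gathered}\tag{1.6}$$

**Lemma 1.2.** Let $(H_1,H_2)$ be admissible in (1.3), with $w_n=J_{H_1}'(t)-J_{H_2}'(t)\ge c\epsilon$. Then every test satisfies
$$\max_iD_n(\phi,H_i)\ge(1-o(1))\,\underline h\,w_n^2/(64v).$$

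*Proof.* This is Le Cam's two-point argument. By (1.6), $t_{H_2}-t_{H_1}=(1+o(1))w_n/v$. At each $x$ between these points the two Bayes tests disagree, so
$$\sum_iE_{H_i}|\phi(x)-\phi_{H_i}(x)|\ge\int\min_if_{H_i}^{\otimes n}\ge\tfrac12\Big(\int\sqrt{f_{H_1}f_{H_2}}\Big)^{2n}\ge\tfrac12\Big(1-\frac1{2n}\Big)^{2n}\ge\tfrac18.$$
Here we used $\int(\sqrt{f_{H_1}}-\sqrt{f_{H_2}})^2\le\Lambda$. By (1.6), the integral of $h\min_i|J_{H_i}'|$ between the two points is at least $(1-o(1))\underline h\,v(t_{H_2}-t_{H_1})^2/4$. Now apply (1.2). ∎

The next lemma is a version of the duality between moduli and affine estimates in Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). We prove the form needed here.

**Lemma 1.3.** For each two-sided $G$ and each $n$ there is a bounded measurable $\psi=\psi_{n,G}$ such that, for all $H\in\mathcal B_n(G)$,
$$\Big|J_H'(t_G)-\int\psi(f_H-f_G)\Big|\le\omega_n(G),\qquad\int\psi^2f_H\le2n\,\omega_n(G)^2.$$

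*Proof.* Write $\omega=\omega_n(G)$. For $H_1,H_2\in\mathcal B_n(G)$ put $w=J_{H_1}'(t_G)-J_{H_2}'(t_G)$ and
$$\Phi(\psi;H_1,H_2)=w-\int\psi(f_{H_1}-f_{H_2})+\frac1{4n\omega}\int\psi^2(f_{H_1}+f_{H_2}).$$
The minimum over $|\psi|\le2n\omega$ is $w-n\omega\Lambda$, attained at $\psi=2n\omega(f_{H_1}-f_{H_2})/(f_{H_1}+f_{H_2})$.

This minimum is at most $\omega$. That is clear if $n\Lambda\le1$. Otherwise, shrink the pair toward its midpoint by the factor $(n\Lambda)^{-1/2}$. The new pair is admissible, so $w\le\omega\sqrt{n\Lambda}\le n\omega\Lambda$.

The set $\{|\psi|\le2n\omega\}$ is convex and weakly compact in $L_2(h\,dx)$. On it $\Phi$ is convex and norm continuous, hence weakly lower semicontinuous. Also $\Phi$ is affine in $(H_1,H_2)$, which ranges over a convex set. Under these conditions the minimax theorem of Fan (1953) gives $\min\sup\Phi=\sup\min\Phi$.

So a single $\psi$ has $\Phi\le\omega$ for all pairs. The pairs $(H,G)$, $(G,H)$ and $(H,H)$ give the assertions. ∎

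**Lemma 1.4.** Fix $r>0$ with $[t-r,t+r]\subset\mathcal X$. Suppose that $T\ge1$ and that $|J_H(z)-J_G(z)|\le\epsilon e^T$ for all $H\in\mathcal B_n(G)$ and all complex $z$ with $|z-t|\le r$. Then $\omega_n(G)^2\le CT^3/n$.

*Proof.* Let $\Delta=J_{H_1}-J_{H_2}$ for an admissible pair. Lemma 1.1(a) and (A1) give $\int_{t-r}^{t+r}\Delta^2\le C\Lambda\le C/n$.

The Taylor polynomial $P$ of $\Delta$ at $t$, of degree $l=\lceil T\rceil$, is within $\epsilon e^T3^{-l}\le\epsilon$ of $\Delta$ on $[t-r/3,t+r/3]$. So $\int P^2\le C/n$ over this interval.

Expand $P$ in the rescaled Legendre polynomials $\mathcal L_j$. Since $|\mathcal L_j'(0)|\le C\sqrt j$, the Cauchy–Schwarz inequality gives
$$\Delta'(t)^2=P'(t)^2\le\frac Cn\sum_{j\le l}(2j+1)\mathcal L_j'(0)^2\le\frac{Cl^3}n.\qquad∎$$

### 1.4. Main Result.

Let $I_n=\{y\in[-\infty,\infty]:L(y)\le\exp(n^{1/5})\}$. The function $L$ is a supremum of continuous monotone functions, so $I_n$ is a closed interval. It eventually contains any given compact subset of $\mathcal X$. We consider only $n\ge2$ for which it is nonempty.

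Fix a $d$-dense sequence of priors. One exists because the continuous distribution functions form a separable space under the supremum norm. The test is constructed in three steps.

1. Let $\hat F$ be the empirical distribution function of the first $m=\lfloor n/2\rfloor$ observations. Let $\hat G$ be the first prior in the sequence with
$$\|F_{\hat G}-\hat F\|_\infty\le\inf_H\|F_H-\hat F\|_\infty+\epsilon.$$

2. If $d(\hat G,\mathcal G_+)\le n^{-1/4}$, set $\tilde t=-\infty$. Failing that, if $d(\hat G,\mathcal G_-)\le n^{-1/4}$, set $\tilde t=+\infty$. Otherwise $\hat G$ is two-sided. With $\hat t=t_{\hat G}$, $\hat v=J_{\hat G}''(\hat t)$ and $\psi=\psi_{n,\hat G}$, set
$$Y=\frac1{n-m}\sum_{i>m}\psi(X_i)-\int\psi f_{\hat G},\qquad\tilde t=\hat t-\operatorname{tr}(Y/\hat v),$$
where $\operatorname{tr}$ is projection on $[-n^{-1/4},n^{-1/4}]$.

3. Let $t_n$ be the projection of $\tilde t$ on $I_n$, and put $\phi_n(x)=[x>t_n]$.

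Since $\hat G$ takes countably many values, $\phi_n$ is measurable. It uses no knowledge of the prior.

Step 1 is the minimum distance method of Deely and Kruse (1968). Ignatiadis and Wager (2019) used a pilot neighborhood followed by an affine correction to construct empirical Bayes confidence intervals.

**Theorem 1.1.** Assume (A1).

(a) There is an absolute constant $C_0$ such that, for every two-sided $G$ and all sufficiently large $n$,
$$\frac{\underline h}{65v}\,\omega_n(G)^2\ \le\ M_n(G)\ \le\ \sup_{H\in\mathcal B_n(G)}D_n(\phi_n,H)\ \le\ \frac{C_0\bar h}v\,\omega_n(G)^2.$$
In particular, if $h$ is continuous at $t_G$, the maximum regret of $\phi_n$ on $\mathcal B_n(G)$ is eventually at most $65C_0M_n(G)$.

(b) If $G$ is not two-sided and $\int h^{1+\gamma}<\infty$ for some $\gamma>0$, then $D_n(\phi_n,G)=O(n^{-j})$ for every $j$.

*Proof.* The first inequality in (a) follows from Lemma 1.2, applied to a nearly extremal pair. The second holds by definition.

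Let $H$ be the true prior and put $Z=1+2\|\hat F-F_H\|_\infty/\epsilon$. Then $d(\hat G,H)\le Z\epsilon$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) states that
$$\Pr(\|\hat F-F_H\|_\infty>u)\le2e^{-2mu^2}.$$
So $EZ^4$ is bounded by an absolute constant, and $\Pr(Z>n^{1/8})\le C\exp(-cn^{1/4})$. Since $t_n\in I_n$, the event $Z>n^{1/8}$ contributes less than any power of $1/n$ to the regret. From now on we condition on the first $m$ observations and assume $Z\le n^{1/8}$.

For (a), let $H\in\mathcal B_n(G)$. Every member of $\mathcal B_n(\hat G)$ is within $3Z\epsilon\le3n^{-3/8}$ of $G$, so (1.6) applies to it. Since $G$ is at positive distance from $\mathcal G_+\cup\mathcal G_-$, the last alternative of Step 2 is used for large $n$.

We first compare $\hat\omega=\omega_n(\hat G)$ with $\omega_n(G)$. Let $(H_1,H_2)$ be admissible for $\hat G$. By (1.6), the values of $J_{H_1}'-J_{H_2}'$ at $\hat t$ and at $t$ differ by $O(n^{-2/3})$. By convexity of $\Lambda$, the priors $G+(H_i-G)/(3Z)$ form an admissible pair for $G$. Since $\omega_n(G)\ge c\epsilon$, for large $n$ we have
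$$\hat\omega\le3Z\omega_n(G)+O(n^{-2/3})\le4Z\omega_n(G).$$

Next apply Lemma 1.3 at $\hat G$ to the prior $H'=\hat G+(H-\hat G)/Z\in\mathcal B_n(\hat G)$. By linearity, the conditional bias of $Y$ as an estimate of $J_H'(\hat t)$ is at most $Z\hat\omega$. Since $f_H\le Zf_{H'}$, its conditional variance is at most $4Z\hat\omega^2$. Hence
$$E\{(Y-J_H'(\hat t))^2\mid X_1,\dots,X_m\}\le80Z^4\omega_n(G)^2.\tag{1.7}$$

By (1.6), $\hat t-t_H=J_H'(\hat t)/\hat v+O(n^{-2/3})$, and $|\hat t-t_H|\le n^{-1/4}$ for large $n$. The projection $\operatorname{tr}$ therefore cannot increase the error, and
$$|\tilde t-t_H|\le|Y-J_H'(\hat t)|/\hat v+O(n^{-2/3}).$$
Also $\tilde t-t=O(n^{-1/4})$, so $t_n=\tilde t$. The regret of this cut is
$$\int_{t_H}^{\tilde t}J_H'h\le(1+o(1))\,\bar h\,v\,(\tilde t-t_H)^2/2.$$
Taking expectations and using (1.7), $\hat v=v+o(1)$ and $n^{-4/3}=o(\omega_n(G)^2)$ proves (a).

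For (b), take $H=G$. If $J_G'\equiv0$, the regret is zero. Suppose $G\in\mathcal G_+\setminus\mathcal G_-$. Then Step 2 gives $t_n=\min I_n$. Since $J_G'$ is nonnegative and nondecreasing, this cut has regret at most $CF_0(t_n)$.

Let $y'<y$ be the quantiles of $F_0$ of orders $n^{-j}/2$ and $n^{-j}$. By Hölder's inequality, $1/(y-y')$ is bounded by a power of $n$. By (1.1) and its symmetric form, so is $L(y)$. Hence $y\in I_n$ for large $n$, and $F_0(t_n)\le n^{-j}$.

If $G\in\mathcal G_-\setminus\mathcal G_+$, then $d(G,\mathcal G_+)>0$. So $t_n=\max I_n$ for large $n$, and the argument is symmetric. ∎

**Corollary 1.1.** Under (A1), every two-sided prior satisfies
$$D_n(\phi_n,G)=O(n^{-1}\log^3n).$$
If $h(x)\ge e^{-C(1+|x|^q)}$ on $\mathbb R$ for some $q>1$, the bound improves to $O(n^{-1}(\log n)^{3-3/q})$.

*Proof.* Translate $x$ so that $t=0$. By Lemma 1.1(a), Lemma 1.4 applies with $T=C\log n$.

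For the second assertion let $\Delta=J_H-J_G$ with $H\in\mathcal B_n(G)$. Lemma 1.1 with $r=1$ gives $|\Delta(z)|\le e^{C(1+|z|^q)}$ for complex $z$, and
$$|\Delta(x)|\le\epsilon(\log n)^7e^{C(1+|x|^q)}$$
for real $x$. Lemma A.2 of the appendix, with $s=\log n$ and $\delta=\epsilon(\log n)^7$, now permits $T=C(\log n)^{1-1/q}$. ∎

**Remark.** Corollary 1.1 needs neither derivatives of $h$ nor Yu's conditions (C) and (D). Its bounds cover the least favorable priors. The next chapter shows how much faster the same test is at other priors.

## CHAPTER 2. EXACT RATES AT COMPACTLY SUPPORTED PRIORS

### 2.1. Introduction.

In this chapter $G$ is two-sided, and the convex hull $\Theta$ of its support is a compact subset of the interior of $\Omega$. The other priors in $\mathcal B_n(G)$ remain unrestricted. Define

$$K_n=\min\{k:\ d(G,H)\le n^{-1/2}\text{ for some prior }H\text{ carried by }k\text{ points of }\Theta\}.$$

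Approximation numbers of this type are studied by Polyanskiy and Wu (2020) and by Ma, Wu and Yang (2024). We add a condition on the tails.

**(A2)** Each end of $\mathcal X$ has an exponent in $[1,\infty]$. A finite end has exponent $\infty$. An infinite end has exponent $p<\infty$ if $-\log h(x)\asymp|x|^p$ as $x$ tends to that end.

Let $p\le q$ be the two exponents, and put

$$\rho(k)=\begin{cases}k^\kappa,\quad\kappa=\dfrac{(2-1/p)(1-1/q)}{2-1/q},&q>1,\\[2mm]\log(ek),&q=1.\end{cases}$$

After a reflection and a translation, $p$ belongs to the right end and $t_G=0$. For an integer $k\ge1$ we use the scales

$$s=k^{(2-1/p)/(2-1/q)},\qquad a=s^{1/q},\qquad b=k^{1/p}.$$

They satisfy

$$\sqrt k\le s=k\sqrt{a/b}\le k,\qquad1\le a\le b\le k,\qquad\rho(k)=\frac sa=\frac k{\sqrt{ab}}\ \text{ if }q>1.\tag{2.1}$$

Let $\tau(x)=x^p$ for $x>0$ if $p<\infty$, let $\tau(x)=|x|^q$ for $x<0$ if $q<\infty$, and let $\tau(x)=0$ otherwise.

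### 2.2. Stability Near a Finite Mixture.

**Lemma 2.1.** There are $r>0$ and $C$ such that, for every prior $G_k$ carried by $k$ points of $\Theta$ and every prior $H$ on $\Omega$,
$$|J_H(z)-J_{G_k}(z)|\le e^{C\rho(k)}d(H,G_k),\qquad|z|\le r.$$
Under (A1) alone, the same holds with $k$ in place of $\rho(k)$.

*Proof.* Let $\Delta=J_H-J_{G_k}$, and let $\theta_1,\dots,\theta_k$ be the points. Then
$$\prod_j\Big(\frac d{dx}-\theta_j\Big)^2\Delta(x)=\int\prod_j(\theta-\theta_j)^2e^{\theta x}\,d\nu_H.$$
If the right side is positive, Rolle's theorem shows that $\Delta$ has at most $2k$ zeros in $\mathcal X$. Otherwise $\Delta$ is a combination of $k$ exponentials, and it has fewer than $k$ zeros or vanishes identically. In either case
$$\delta:=\int|\Delta|h\le2(2k+1)\,d(H,G_k).\tag{2.2}$$

If $q<\infty$, put $\gamma=4$. If $q=\infty$, fix $\gamma>0$ with $[-12\gamma,12\gamma]\subset\mathcal X$. For a fixed integer $N\ge3$ put
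$$A=\gamma a,\qquad B=\gamma b,\qquad k'=Nk,\qquad\lambda=k'/(3B).$$
If $N$ is large enough, then $\Theta\subset[-\lambda,\lambda]$ and
$$h(x)\ge e^{-Cs-\lambda(x+2A)}\qquad\text{on }[-2A,12B].$$
On a side with a finite end this follows from (A1). On an infinite side it follows from (A2), since $|x|^q\le Cs$ on the left and $x^p\le C(k/b)x$ on the right.

Apply Lemma A.1, with $k'$ for $k$, to $\tilde\Delta(z')=\Delta(z'/\lambda-2A)$. The lower bound on $h$ gives
$$\int_0^{4k'}|\tilde\Delta(x)|e^{-x}dx\le\lambda e^{Cs}\delta.$$
For $|z|\le A$, the point $z'=\lambda(z+2A)$ has $\operatorname{Re}z'\ge1$ and $|z'|\le k'a/b\le k'$. By (2.1), $\sqrt{k'|z'|}\le Ns$ and $\lambda\le e^{Cs}$. Hence
$$|\Delta(z)|\le e^{Cs}\delta,\qquad|z|\le A.$$

If $q=\infty$, then $s=\rho(k)$ and $A=\gamma$. If $q<\infty$, Lemma A.2 gives $|\Delta|\le e^{C\rho(k)}\delta$ on the unit disc. In both cases (2.2) completes the proof, because $\log(ek)\le C\rho(k)$.

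Under (A1) alone, use the argument for $p=q=\infty$. It needs only a lower bound for $h$ on $[-12\gamma,12\gamma]$. ∎

### 2.3. Construction of an Alternative Prior.

Fix $\eta\in(0,1]$ so small that
$$w(x)=h(x)e^{\eta|x|}\max_{\theta\in\Theta}e^{\theta x}\qquad\text{satisfies}\qquad\int we^{2\eta\tau}<\infty.$$
At an end with exponent $1$ this is possible because $\Theta$ is interior to $\Omega$. At other ends it follows from (A2). Since $|x|^j\le(Cj^{1/p})^je^{\eta\tau(x)}$ on $\mathcal X$,

$$\int|x|^jw\le(Cb)^j,\qquad1\le j\le4k.\tag{2.3}$$

For an interval $I\subset\Theta$, let $\pi_k(I)$ be the minimum of $\int_IQ^2d\nu_G$ over monic polynomials $Q$ of degree $k$. The next two lemmas show that small values of $\pi_k$ give a finite approximation to $G$, while a large value gives a hard alternative.

**Lemma 2.2.** There is $C_1$ with the following property. If $I_1,\dots,I_N$ is any partition of $\Theta$ into intervals and
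$$\sum_i\pi_k(I_i)\le\epsilon\,\big(k/(C_1b)\big)^{2k},$$
then $K_n\le Nk$.

*Proof.* On each $I_i$ replace $\nu_G$ by its $k$-point Gauss quadrature rule, leaving it unchanged if it has at most $k$ support points. The rule has positive weights and nodes in $\bar I_i$. Its error for a smooth function $\varphi$ is $\pi_k(I_i)\varphi^{(2k)}(\xi)/(2k)!$ for some $\xi\in\bar I_i$; this is Markov's remainder formula.

Take $\varphi(\theta)=e^{\theta x}$. We obtain a nonnegative combination $\tilde f$ of at most $Nk$ densities $f_\theta$ such that, by (2.3),
$$\|f_G-\tilde f\|_1\le\sum_i\pi_k(I_i)\int\frac{x^{2k}w}{(2k)!}\le\sum_i\pi_k(I_i)(C_1b/k)^{2k}\le\epsilon.$$
Normalizing $\tilde f$ at most doubles this distance, and $d$ is at most half the $L_1$ distance. ∎

**Lemma 2.3.** There is $\ell>0$ with the following property. Fix $N\ge1$ and an interval $I\subset\Theta$ of length at most $\ell$. If $k$ exceeds a constant and
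$$N\pi_k(I)\ge\epsilon\,\big(k/(C_1b)\big)^{2k},\tag{2.4}$$
then some prior $H$ satisfies (1.4) and $J_H'(0)\ge c\,\epsilon\,\rho(k)^{3/2}$. Here $c$ may depend on $I$ and $N$.

*Proof.* Let $P(x)=\sum_{j\le k/2}P_jx^j$ be the polynomial of Lemma A.3. Its pointwise bound gives $\int P^2w\le C$. Indeed, $w$ is bounded near $0$, $\int\min(\rho,1/|x|)^2dx=4\rho$, and $we^{2\eta\tau}$ is integrable.

We take $\ell\le\eta/3$. The constants $C$ below do not depend on $\ell$, $I$ or $N$.

By (2.4), the restriction of $\nu_G$ to $I$ has more than $k$ support points. Let $Q_0,\dots,Q_k$ be its monic orthogonal polynomials, with squared norms $\pi_l=\pi_l(I)$. Fix $\theta_0\in I$ and put
$$g(\theta)=[\theta\in I]\sum_{l=0}^k\frac{Q_l(\theta)}{\pi_l}\sum_jP_jQ_l^{(j)}(\theta_0),\qquad\Delta(x)=\int e^{\theta x}g\,d\nu_G.$$

We first bound $g$. The zeros of $Q_l$ lie in $\bar I$, so $|Q_l^{(j)}|\le k^j\ell^{l-j}$ on $I$. Comparison with $(\theta-\theta_0)^{k-l}Q_l$ gives $\pi_k\le\ell^{2(k-l)}\pi_l$. Using $|P_j|\le C^kb^{-j}$, $b\le k$ and (2.4), we get
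$$|g|\le\frac{C^k}{\pi_k}\sum_{j\le k/2}(k/b)^j\ell^{2k-j}\le N\epsilon^{-1}(C\ell)^k.\tag{2.5}$$

Next we compare $\Delta$ with $P$. Let $e_x(\theta)=e^{\theta x}$, and let $\Pi$ be the orthogonal projection on the span of $Q_0,\dots,Q_k$. Then
$$\Delta(x)=\sum_jP_j(\Pi e_x)^{(j)}(\theta_0),\qquad P(x)e^{\theta_0x}=\sum_jP_je_x^{(j)}(\theta_0).$$
The residual $e_x-\Pi e_x$ has at least $k+1$ zeros in $\bar I$. Otherwise it could not be orthogonal to the polynomial whose zeros are its sign changes. By Rolle's theorem and the Lagrange remainder formula, its $j$-th derivative is bounded on $I$ by
$$|x|^{k+1}e^{\theta_0x+\ell|x|}\,\ell^{k+1-j}/(k+1-j)!.$$
For $j\le k/2$ we have $\ell^{k+1-j}/(k+1-j)!\le C^k\ell^{k/2}b^{-(k+1-j)}$. Therefore
$$|\Delta(x)-P(x)e^{\theta_0x}|\le(C\ell)^{k/2}|x/b|^{k+1}e^{\theta_0x+\ell|x|}.\tag{2.6}$$

Since $P(0)=0$, (2.6) gives $\Delta'(0)=P'(0)$. Also $J_G(x)\ge\nu_G(I)e^{\theta_0x-\ell|x|}$. By (2.6) and (2.3),
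$$\int\frac{\Delta^2h}{J_G}\le\frac2{\nu_G(I)}\int\{P^2+(C\ell)^k|x/b|^{2k+2}\}\,w\le\frac{C+(C\ell)^k}{\nu_G(I)}.\tag{2.7}$$

Fix $\ell$ so that $C\ell\le1$ in (2.5) and (2.7). With $\bar g=\int g\,dG=\int\Delta h$, put
$$dH=\{1+c_0\epsilon(g-\bar g)\}\,dG.$$
Then $J_H=J_G+c_0\epsilon(\Delta-\bar gJ_G)$, and
$$\int(f_H-f_G)^2/f_G\le c_0^2\epsilon^2\int\Delta^2h/J_G.$$
By (2.5) and (2.7), a small constant $c_0$ ensures (1.4). Finally $J_G'(0)=0$, so $J_H'(0)=c_0\epsilon P'(0)\ge c\epsilon\rho(k)^{3/2}$. ∎

### 2.4. Main Result and Examples.

**Theorem 2.1.** Assume (A1) and (A2). Let $G$ be two-sided, with compact support in the interior of $\Omega$. Then the test of §1.4 satisfies
$$\sup_{H\in\mathcal B_n(G)}D_n(\phi_n,H)\ \asymp\ M_n(G)\ \asymp\ \frac{\rho(K_n)^3}n.$$
Moreover, there are priors $H_n$ satisfying (1.4) such that, for all large $n$, every test $\phi$ has
$$\max\{D_n(\phi,G),D_n(\phi,H_n)\}\ge c\,\rho(K_n)^3/n.$$
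Under (A1) alone, the maximum regret of $\phi_n$ on $\mathcal B_n(G)$ is $O(K_n^3/n)$.

*Proof.* Take $k=K_n$ and a prior $G_k$ attaining the minimum that defines $K_n$. Apply Lemma 2.1 to $H\in\mathcal B_n(G)$ and to $G$. This gives $|J_H-J_G|\le3\epsilon e^{C\rho(K_n)}$ on a fixed disc. Lemma 1.4 and Theorem 1.1 give the upper bound. The bound under (A1) alone follows in the same way.

For the lower bound, fix a partition of $\Theta$ into $N$ intervals of length at most $\ell$, and put $k=\lceil K_n/N\rceil-1$. Suppose $k$ exceeds the constant of Lemma 2.3. Since $Nk<K_n$, Lemma 2.2 shows that one of the intervals satisfies (2.4). Since $\rho(k)\asymp\rho(K_n)$, Lemma 2.3 provides $H_n$ satisfying (1.4) and
$$J_{H_n}'(0)\ge c\epsilon\rho(K_n)^{3/2}.$$
For the remaining $n$, $K_n$ is bounded and the prior (1.5) has the same properties. Lemma 1.2, applied to $(H_n,G)$, completes the proof. ∎

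**Corollary 2.1.** Assume (A1) and (A2), and let $G$ be as in Theorem 2.1.

(a) If $G$ has finite support, then $M_n(G)\asymp1/n$. Otherwise $nM_n(G)\to\infty$.

(b) Suppose $G$ dominates a positive multiple of Lebesgue measure on some interval. Then $M_n(G)\asymp\rho(k_n)^3/n$, where $k_n=\log n/\log\log n$ if $p>1$, and $k_n=\log n$ if $p=1$.

(c) Suppose $G=\sum_jg_j\delta_{\theta_j}$, where $\theta_j=\theta_\infty+1/j$ and $g_j\asymp\exp(-j^\alpha)$ for large $j$, with $\alpha>1$. Then $M_n(G)\asymp\rho((\log n)^{1/\alpha})^3/n$.

*Proof.* (a) The sequence $K_n$ is nondecreasing, and it is bounded if the support is finite. Conversely, suppose $K_n\le k$ for all $n$. The approximating priors have a weak limit point with at most $k$ atoms and marginal $F_G$. By uniqueness of Laplace transforms, this limit is $G$.

(b) Partition $\Theta$ into intervals of length at most $1/(2C_1)$. Then $\sum_i\pi_k(I_i)\le\nu_G(\Theta)(2C_1)^{-2k}$. Lemma 2.2 applies once $(2k^{1-1/p})^{2k}\ge C\sqrt n$, so $K_n\le Ck_n$.

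On a fixed short interval $I$ where the domination holds, the norms of the monic Legendre polynomials give $\pi_k(I)\ge c^k$. So (2.4) holds with $N=1$ and $k=\lfloor c'k_n\rfloor$ for small $c'$. Lemmas 2.3 and 1.2 give the lower bound.

(c) Moving the mass of all atoms of index above $C(\log n)^{1/\alpha}$ to a single atom shows that $K_n\le C(\log n)^{1/\alpha}$.

Take $I=[\theta_\infty,\theta_{j_0}]$ with $j_0$ large and fixed. The atoms $\theta_{j_0},\dots,\theta_{j_0+k}$ are separated by at least $ck^{-2}$. One of these $k+1$ atoms is at least $ck^{-2}/2$ from all zeros of any given monic polynomial of degree $k$. Hence $\pi_k(I)\ge\exp(-Ck^\alpha)$, and (2.4) holds with $k=\lfloor c'(\log n)^{1/\alpha}\rfloor$. Conclude as in (b). ∎

**Example 1 (Scale exponential).** Here $p=1$, $q=\infty$ and $\kappa=1/2$. The exact order is $K_n^{3/2}/n$. For finite support and in cases (b) and (c), it is respectively
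$$\frac1n,\qquad\frac{(\log n)^{3/2}}n,\qquad\frac{(\log n)^{3/(2\alpha)}}n.$$
The same holds for gamma families of known shape and for the discontinuous $h$ of Yu's Example 3. Since $h$ is bounded in the scale exponential family, Theorem 1.1(b) and Corollary 1.1 give regret $O(n^{-1}\log^3n)$ at every prior on $\Omega$.

**Example 2 (Normal).** Here $p=q=2$ and $\kappa=1/2$. The exact order is again $K_n^{3/2}/n$, and the three cases give
$$\frac1n,\qquad\frac1n\Big(\frac{\log n}{\log\log n}\Big)^{3/2},\qquad\frac{(\log n)^{3/(2\alpha)}}n.$$
The same test has regret $O(n^{-1}(\log n)^{3/2})$ at every prior on the line. The bound $K_n\le Ck_n$ in the proof of (b) holds for all compactly supported priors, so at each of them the regret is of strictly smaller order than Liang's bound.

**Example 3 (Other tails).** If $\mathcal X$ is bounded, the exact order is $K_n^3/n$. Thus the bound under (A1) alone cannot be improved. If $h(x)=\frac12e^{-|x|}$, the exact order is $\log^3(eK_n)/n$, which is $(\log\log n)^3/n$ in cases (b) and (c).

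## APPENDIX. SOME BOUNDS FOR LAPLACE TRANSFORMS AND POLYNOMIALS

### 1. Growth in the Complex Plane.

The first lemma combines two known devices. One is integration of a square that vanishes at prescribed atoms, as in Wu and Yang (2020). The other is contour integration against a Blaschke product, as in Newman (1976).

**Lemma A.1.** Let $\nu$ be a positive measure with $\int e^{\theta x}d\nu<\infty$ for $0\le x\le4k$. Let $\nu_0$ be a finite positive measure carried by $\theta_1,\dots,\theta_k\in[-1,1]$. Put
$$\Delta(z)=\int e^{\theta z}\,d(\nu-\nu_0),\qquad\delta=\int_0^{4k}|\Delta(x)|e^{-x}dx.$$
Then, with $C$ absolute,
$$|\Delta(z)|\le\delta\exp(C\sqrt{k|z|})\qquad\text{for }\operatorname{Re}z\ge1,\ |z|\le k.$$

*Proof. Step 1: removal of large exponents.* Let $W(u)=\prod_j(u-e^{\theta_j})^2=\sum_iw_iu^i$. Then $\sum|w_i|\le(1+e)^{2k}\le e^{3k}$. For $0\le x\le2k$,
$$V(x):=\int W(e^\theta)e^{\theta x}d\nu=\sum_iw_i\Delta(x+i),\qquad\text{so}\qquad\int_0^{2k}V\le e^{7k}\delta.$$

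For $\theta>4$ we have $W(e^\theta)\ge(e^4-e)^{2k}\ge e^{7k}$. Hence $\Delta_1(z)=\int_{\theta>4}e^{\theta z}d\nu$ satisfies $\int_0^{2k}\Delta_1\le\delta$. It is nondecreasing on the real axis, so $|\Delta_1(z)|\le\delta$ for $\operatorname{Re}z\le k$.

It remains to bound $\Delta_0=\Delta-\Delta_1$. This is the transform of a finite signed measure $\sigma$ on $(-\infty,4]$, and
$$\int_0^{2k}|\Delta_0|e^{-x}\le2\delta.\tag{A.1}$$

*Step 2: extension to the half-line.* For $0\le x\le1$ define $c_l(x)$ by the power series identity
$$\prod_j(1-e^{\theta_j}y)^2\sum_{l\ge0}\Delta_0(x+l)y^l=\sum_{l\ge0}c_l(x)y^l.$$
For $l<2k$, (A.1) gives $\int_0^1|c_l|\le2e^{5k}\delta$. For $l\ge2k$,
$$0\le c_l(x)=\int_{\theta\le4}W(e^\theta)e^{\theta(x+l-2k)}d\nu\le e^{4l}V(x).$$
Thus $\int_0^1|c_l|\le e^{7k+4l}\delta$ for all $l$.

The series of $\prod_j(1-e^{\theta_j}y)^{-2}$ has positive coefficients, and its value at $y=e^{-5}$ is at most $e^k$. Multiplying by this series gives $\int_0^\infty|\Delta_0|e^{-5x}\le2e^{8k}\delta$. Using this bound on $[2k,\infty)$ and (A.1) on $[0,2k]$, we obtain
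$$\int_0^\infty|\Delta_0|e^{-10x}\le4\delta.$$

*Step 3: the Stieltjes transform.* Let $S(\zeta)=\int(\zeta-\theta)^{-1}d\sigma(\theta)$. On the line $\operatorname{Re}\zeta=10$ it equals $\int_0^\infty e^{-\zeta x}\Delta_0(x)dx$, so $|S|\le4\delta$ there. Put
$$R(\zeta)=(20-\zeta)^{-2}\prod_j\Big(\frac{\zeta-\theta_j}{20-\theta_j-\zeta}\Big)^2.$$
For $\operatorname{Re}\zeta\le10$, $R$ is analytic and $|R(\zeta)|\le|20-\zeta|^{-2}$. The measure $R\,d\sigma$ is positive, because $R$ is nonnegative on $(-\infty,4]$ and vanishes at each $\theta_j$. By Cauchy's formula,
$$\int R\,d\sigma=\frac1{2\pi i}\int_{10-i\infty}^{10+i\infty}R(\zeta)S(\zeta)\,d\zeta\le\delta.$$

The function
$$U(\zeta)=\int\frac{R(\zeta)-R(\theta)}{\zeta-\theta}\,d\sigma(\theta)=R(\zeta)S(\zeta)-\int\frac{R(\theta)\,d\sigma(\theta)}{\zeta-\theta}$$
is analytic and bounded on $\operatorname{Re}\zeta\le10$, since $R'$ is bounded there. On the boundary line, $|U|\le4\delta/100+\delta/6\le\delta$. By the Phragmén–Lindelöf principle, $|U|\le\delta$ throughout the half-plane. Hence $|RS|\le2\delta$ there when $|\operatorname{Im}\zeta|\ge1$.

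Since $|20-\theta_j-\zeta|\le|\zeta-\theta_j|+22$, it follows that
$$|S(\zeta)|\le2\delta\,|20-\zeta|^2\exp(44k/|\operatorname{Im}\zeta|),\qquad\operatorname{Re}\zeta\le10,\ |\operatorname{Im}\zeta|\ge1.\tag{A.2}$$

*Step 4: inversion.* Put $T=\sqrt{k/|z|}\in[1,\sqrt k]$. Let $\Gamma$ be the positively oriented boundary of $\{\operatorname{Re}\zeta\le10,\ |\operatorname{Im}\zeta|\le T\}$. Cauchy's formula and Fubini's theorem give
$$\Delta_0(z)=\frac1{2\pi i}\int_\Gamma e^{\zeta z}S(\zeta)\,d\zeta.$$
On $\Gamma$ we have $|e^{\zeta z}|\le e^{(10+T)|z|}e^{\operatorname{Re}\zeta-10}$. Use $|S|\le4\delta$ on the vertical side and (A.2) on the horizontal sides. This yields
$$|\Delta_0(z)|\le C\delta T^2e^{(10+T)|z|+44k/T}\le Ck\delta\,e^{55\sqrt{k|z|}}.$$
Since $|z|\ge1$, the factor $Ck$ can be absorbed in the exponential. ∎

**Lemma A.2.** Let $1\le q<\infty$, $s\ge1$ and $A=4s^{1/q}$. Suppose $\Delta$ is analytic on $|z|\le A$, with $|\Delta|\le\delta e^{C_2s}$ there, and
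$$\int_{-A}^A|\Delta(x)|e^{-C_2|x|^q}dx\le C_2\delta.$$
Then, for $|z|\le1$, we have $|\Delta(z)|\le\delta\exp(Cs^{1-1/q})$ if $q>1$, and $|\Delta(z)|\le\delta(es)^C$ if $q=1$. Here $C$ depends only on $C_2$ and $q$.

*Proof.* We may take $\delta=1$. Let $|z|=2$ and $y=\operatorname{Im}z>0$. The subharmonic function $\log^+|\Delta|$ is at most its integral against harmonic measure on the boundary of the upper half-disc of radius $A$.

Seen from $z$, the arc has harmonic measure $\frac2\pi\arg\frac{A+z}{A-z}\le C/A$. On the diameter, harmonic measure is dominated by the Poisson density $y/(\pi|z-\xi|^2)$, which is at most $1/(\pi y)$. There we use
$$\log^+|\Delta(\xi)|\le C_2|\xi|^q+\log\big(1+|\Delta(\xi)|e^{-C_2|\xi|^q}\big).$$
Applying Jensen's inequality to the last term gives
$$\log|\Delta(z)|\le C\Big(1+\frac sA+\int_4^A\xi^{q-2}d\xi\Big)+\log\Big(1+\frac{C_2}{\pi y}\Big).$$

So $|y\Delta(z)|$ obeys the asserted bound on the upper half of the circle $|z|=2$, and likewise on the lower half. On this circle $|z^2-4|=4|y|$. The maximum principle for $(z^2-4)\Delta(z)$ completes the proof. ∎

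### 2. Polynomials with a Large Derivative.

We use the notation of §2.1 and write $\rho=\rho(k)$.

**Lemma A.3.** Fix $\eta>0$. For all large $k$ there is a real polynomial $P=\sum P_jx^j$ of degree at most $k/2$ such that
$$P(0)=0,\qquad P'(0)\ge c\rho^{3/2},\qquad|P_j|\le C^kb^{-j},$$
and
$$|P(x)|\le C\rho^{-1/2}\min(\rho,1/|x|)\,e^{\eta\tau(x)}\qquad\text{on }\mathcal X\cup[-1,1].$$

*Proof.* We begin with a building block. Let $1\le A\le B$, put $\alpha=\sqrt{A/B}$, and let $l\ge2\pi/\alpha$ be an integer. The Chebyshev polynomial $\mathcal T_l$ has a zero $-\cos\varphi$ with $\alpha/2\le\varphi\le\alpha$. Put
$$u(x)=\pm\mathcal T_l\big(-\cos\varphi+x/(24B)\big),$$
with the sign chosen so that $u'(0)>0$. For $x\in[-A,B]$ the argument lies in $[-1+\alpha^2/24,\,0]$. From $\mathcal T_l(\cos y)=\cos ly$, and from $\mathcal T_l(1+y)\le e^{l\sqrt{2y}}$ for $y\ge0$, we obtain

$$\begin{gathered}u(0)=0,\qquad u'(0)\ge\frac l{24\sqrt{AB}},\qquad|u(x)|\le e^{l\sqrt{|x|/B}}\ \text{ on }\mathbb R,\\ |u|\le1\ \text{ and }\ |u'|\le\frac l{\sqrt{AB}}\ \text{ on }[-A,B].\end{gathered}\tag{A.3}$$

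Let $\gamma=\min(1/16,\eta/22)$. We next construct a real polynomial $U$ of degree at most $4\gamma k$ with

$$\begin{gathered}U(0)=0,\qquad U'(0)\ge c\rho,\qquad|U|\le e^{11\gamma\tau}\ \text{ on }\mathcal X,\\ |U|\le1\ \text{ and }\ |U'|\le C\rho\ \text{ on }[-1,1].\end{gathered}\tag{A.4}$$

*Case 1 ($q>1$).* Fix $\Gamma\ge1$ such that $[-\Gamma,\Gamma]$ contains the finite ends of $\mathcal X$. Take $U=u$ with $A=\Gamma a$, $B=\Gamma b$ and $l=\lfloor\gamma k\rfloor$. By (2.1), $l\alpha\ge2\pi$ for large $k$, and $l/\sqrt{AB}\asymp\rho$.

For $x>B$ in $\mathcal X$,
$$l\sqrt{x/B}\le\gamma k(x/b)^p=\gamma x^p.$$
For $x<-A$ in $\mathcal X$,
$$l\sqrt{|x|/B}\le\gamma s(|x|/a)^q=\gamma|x|^q.$$
So (A.3) gives (A.4).

*Case 2 ($p=q=1$).* For each $j$ with $7/\gamma\le2^j\le k$, let $u_j$ be the block with $A=B=2^j$ and $l=\lfloor\gamma2^j\rfloor$. On the real line define
$$U=\operatorname{Im}\prod_j(1+iu_j-u_j^2).$$
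Its degree is at most $4\gamma k$, and $U'(0)=\sum_ju_j'(0)\asymp\log k$.

For real $|y|\le1$ we have $|1+iy-y^2|^2=1-y^2+y^4\le1$. Hence on $[-1,1]$ we have $|U|\le1$ and $|U'|\le3\sum_j|u_j'|\le C\log k$.

At a general $x$, the factors with $2^j\ge|x|$ have modulus at most $1$. Each other factor has modulus at most $\exp(3\gamma\sqrt{2^j|x|})$. Summing the geometric series gives $|U(x)|\le e^{11\gamma|x|}$, and (A.4) follows.

In both cases put
$$P(x)=\rho^{-1/2}U(x)^2/x.$$
All assertions except the coefficient bound follow from (A.4). The pointwise bound gives $|P|\le C^k$ on $[0,b]$. By Bernstein's growth inequality, a polynomial of degree at most $k$ bounded by $M$ on $[0,b]$ is bounded by $C^kM$ on $|z|=b$. Cauchy's estimates now give $|P_j|\le C^kb^{-j}$. ∎
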